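# On the Failure of Randomly Initialized EM under Reflections: Doubled Phases, False Tickets, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine where the EM algorithm goes from a random start in dihedral multi-reference alignment. In this Gaussian mixture, a signal of length $L$ is observed through random shifts, random reflections and strong noise. Earlier work describes EM near the truth and constructs spurious optima for special signals, but leaves the fate of a random start open. For signals with bounded Fourier coefficients and weak self-correlations, we prove that **EM fails with probability tending to one**, even with unlimited data. It settles near an **antisymmetric signal** that is almost orthogonal to every shift and reflection of the truth.

The cause is a lottery among $3L$ correlations. The correlations of the iterate with its own mirror images carry a **doubled phase**, which makes them grow twice as fast as its correlations with the truth. We also locate a **sharp threshold**. If the self-interaction in the limiting objective is multiplied by $\gamma$, gradient flow recovers the signal for $\gamma<1/2$ and fails for $\gamma>1/2$. EM corresponds to $\gamma=1$. The proofs follow a fully coupled flow, using a cancellation lemma based on shift symmetry and a comparison argument that excludes ties.

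## 1 Introduction

Latent-variable models are usually fitted by running a local method from a random start. We rarely know whether this works, because the existence of spurious optima says little about the size of their basins. Orbit recovery is a clean setting for the question. One observes noisy copies of a signal, each moved by an unknown group element. The model abstracts cryo-electron microscopy, where the noise is high and EM is a standard method.

Numerical work has been encouraging. For cyclic shifts, Bendory et al. (2018) found that non-convex optimization over Fourier phases succeeds from random starts. They also noted that the good performance of EM had no theoretical explanation. Edidin and Katz (2024) reported similar evidence for a least-squares method when reflections are added. The dihedral model, which includes reflections, is the basic non-abelian case. It raises three questions.

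- **(Q1) Global behavior.** Does randomly initialized EM recover a typical signal at high noise?
- **(Q2) Mechanism.** What determines the solution that it selects?
- **(Q3) Remedy.** Does some gradient method provably succeed from a random start?

We answer all three for the signals in Assumption 2.1. The answer to (Q1) is no (Theorem 3.1). EM ends with about twice the squared error of the estimate zero.

Our answer to (Q2) builds on the **lottery ticket mechanism** of He et al. (2026). They show that the Fourier components of a neuron trained on modular addition race against each other, and that the winner's phases align. At high noise, EM also ascends a cubic form indexed by the addition table modulo $L$, with the roles of position and frequency exchanged. Its tickets are correlations with group translates. Reflections introduce **false tickets**, which do not involve the phases of the signal at all. One of these wins.

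For (Q3), we slow the false tickets by reweighting one term of the objective, and find the exact weight at which the outcome changes (Theorem 3.2).

### 1.1 Related Work

**Orbit recovery.** Fan et al. (2023) and Katsevich and Bandeira (2023) relate the high-noise likelihood to successive moment matching. Fan et al. construct spurious optima for an open set of signals under cyclic shifts, and ask how the landscape depends on the group. Balanov et al. (2025) analyze the local convergence and initialization bias of EM. Dihedral identifiability and algorithms are studied by Bendory et al. (2022), Edidin and Katz (2024), and Weicht and Wein (2026). We know of no earlier theorem on the outcome of a random start in the dihedral model.

**Random initialization.** EM succeeds from a random start for two symmetric Gaussian components (Wu and Zhou, 2021). Jin et al. (2016) prove failure for specially arranged, well-separated mixtures. Our failure occurs for typical signals and heavily overlapping components.

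**Competition between components.** Races between initial correlations also govern tensor power iteration (Anandkumar et al., 2014) and multi-spiked tensor PCA (Ben Arous et al., 2024). From He et al. (2026) we take the combination of a lottery, phase alignment, comparison of trajectories, and cancellation by symmetry. Their tickets decouple at small initialization. Ours are coupled through a constraint, and controlling this coupling is most of the proof. Treating an algorithm as a Lipschitz function of its random input is a familiar device (e.g., Huang and Sellke, 2025).

**Notation.** Put $\ell=\log L$, $\omega_k=2\pi k/L$ and $\hat x_k=L^{-1/2}\sum_a x[a]e^{-i\omega_ka}$. Sums over frequencies run over $\mathbb Z_L\setminus\{0\}$. For $w\in\mathbb C^{3L}$, let $[w]_4=(3L)^{-1/4}\|w\|_4$. Constants $c,C>0$ depend only on the parameters $\Lambda,\gamma$ below. Unless stated otherwise, $L$ is large and $o(1)$ refers to $L\to\infty$, uniformly over the signal.

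## 2 Preliminaries

**Dihedral alignment.** Let $L$ be odd. The group $D_L$ consists of the shifts $x[\cdot]\mapsto x[\cdot-a]$ and the reflections $x[\cdot]\mapsto x[a-\cdot]$. The mean of a vector is invariant and plays no role in alignment, so we work in the space $\mathcal H$ of mean-zero vectors. We observe
$$Y_i=g_i\theta+\sigma Z_i,\qquad i=1,\dots,N,$$
where the $g_i$ are uniform in $D_L$, the $Z_i$ are standard Gaussian in $\mathcal H$, and all are independent. Call $x$ *antisymmetric* if $gx=-x$ for some reflection $g$.

**EM.** With $\sigma$ known, the update is
$$x^+=\frac1N\sum_{i=1}^N\frac{\sum_g e^{\langle Y_i,gx\rangle/\sigma^2}g^{-1}Y_i}{\sum_g e^{\langle Y_i,gx\rangle/\sigma^2}}=x-\sigma^2\nabla\mathcal R_N(x),$$
where $\mathcal R_N$ is the average negative log-likelihood. Its population version is minimized exactly on the orbit of $\theta$.

Write $\hat\theta_k=\sqrt{s_k}e^{i\psi_k}$, with $s_0=0$.

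**Assumption 2.1 (Signal).** We have $\|\theta\|^2=L$, $0<s_k\le\Lambda$ for all $k\ne0$, and
$$\sum_{g\ne\mathrm{id}}\langle\theta,g\theta\rangle^4\le\Lambda L^3.$$

This holds for typical signals with bounded spectrum. Draw $\hat\theta_1,\dots,\hat\theta_{(L-1)/2}$ independently from a bounded rotation-invariant law with no atom at zero, such as a truncated complex Gaussian. For $g\neq\mathrm{id}$, the correlation $\langle\theta,g\theta\rangle$ is a sum of independent bounded terms with total mean $O(1)$, so its fourth moment is $O(L^2)$. After rescaling, Markov's inequality gives the assumption with probability $1-O(1/\Lambda)-o(1)$.

**Phase flow.** Signals with the correct power spectrum form a torus $\mathbb T$. We parametrize it by $\hat x_k=\sqrt{s_k}e^{i\phi_k}$, where $\phi_{-k}=-\phi_k$. Tangent vectors are odd sequences with inner product $\langle v,w\rangle=\sum_ks_kv_kw_k$. This is the flat metric induced by $\mathcal H$, and $d$ denotes its distance. For $\gamma>0$ define
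$$E_\gamma(x)=\frac{2}{3L^{3/2}}\sum_{g\in D_L}\Big(\langle x,g\theta\rangle^3-\frac\gamma2\langle x,gx\rangle^3\Big),$$
and consider
$$\dot\phi=V(\phi):=\nabla E_\gamma(\phi),\qquad \phi(0)\text{ uniform on }\mathbb T.\tag{2.1}$$

Let $T_q(x)=\frac1{2L}\sum_g(gx)^{\otimes q}$. The flow can be computed from the moments $T_2(\theta)$ and $T_3(\theta)$. Moreover,
$$E_1=\text{const}-\tfrac{2}{3\sqrt L}\|T_3(x)-T_3(\theta)\|^2.\tag{2.2}$$
Appendix D shows that (2.1) with $\gamma=1$ is the high-noise limit of EM.

## 3 Main Results

**Theorem 3.1 (EM fails).** For every $\Lambda$ and $\varepsilon>0$ there is $L_0$ with the following property. Let $L\ge L_0$ be odd and let $\theta$ satisfy Assumption 2.1. Start EM independently of the data, at a point with uniform Fourier phases and nonzero Fourier magnitudes, for example a standard Gaussian vector. Let $\mathcal F$ be the event that, for some antisymmetric $x^\star$ and all sufficiently large $i$, the iterates satisfy
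$$\|x^i-x^\star\|\le\varepsilon\sqrt L,\qquad\max_{g\in D_L}|\langle x^i,g\theta\rangle|\le\varepsilon L.$$
Here $\|x^\star\|^2=L$. Then
$$\liminf_{\sigma\to\infty}\ \liminf_{N\to\infty}\ \mathbb P(\mathcal F)\ge1-\varepsilon.$$

**Theorem 3.2 (Sharp threshold).** Fix $\Lambda$, $\varepsilon>0$ and $\gamma\ne1/2$. Under Assumption 2.1, the flow (2.1) satisfies the following with probability $1-o(1)$.

1. If $\gamma>1/2$, then $\max_g|\langle x(t),g\theta\rangle|\le\varepsilon L$ for all $t\ge0$. Moreover, some antisymmetric $x^\star\in\mathbb T$ satisfies $\|x(t)-x^\star\|\le\varepsilon\sqrt L$ for all $t\ge1$.
2. If $\gamma<1/2$, then some $g\in D_L$ satisfies $\|x(t)-g\theta\|\le\varepsilon\sqrt L$ for all $t\ge1$.

Part 1 shows that early stopping cannot rescue the flow. Part 2 shows that the third moment contains enough information for a local method, so the failure comes from how the likelihood weights it.

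**Scope.** We give no rate for the limits in $\sigma$ and $N$. Assumption 2.1 excludes untruncated Gaussian signals, whose largest $s_k$ grows like $\log L$. Our results do not cover unconstrained least squares on the bispectrum, so they do not contradict the experiments of Edidin and Katz (2024).

## 4 Mechanistic Interpretation

A *ticket* is a pair $\tau=(j,a)$, with family $j\in\{+,-,0\}$ and $a\in\mathbb Z_L$. It has angles $\vartheta_{\tau,k}$, a multiplicity $n_\tau$ and a rate $\lambda_\tau$.

| Family | $\vartheta_{\tau,k}$ | $n_\tau$ | $\lambda_\tau$ | $\sum_ks_k\cos\vartheta_{\tau,k}$ |
|---|---|---|---|---|
| $+$ | $\phi_k-\psi_k+\omega_ka$ | 1 | 1 | $\langle x,g\theta\rangle$, $g$ a shift |
| $-$ | $\phi_k+\psi_k+\omega_ka$ | 1 | 1 | $\langle x,g\theta\rangle$, $g$ a reflection |
| $0$ | $2\phi_k+\pi+\omega_ka$ | 2 | $2\gamma$ | $-\langle x,gx\rangle$, $g$ a reflection |

Define its value, direction and weight by
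$$\xi_\tau=\frac{\lambda_\tau}{\sqrt L}\sum_ks_k\cos\vartheta_{\tau,k},\qquad (e_\tau)_k=-\sqrt{\frac2L}\sin\vartheta_{\tau,k},\qquad\mu_\tau=\frac2{(\lambda_\tau n_\tau)^2}.$$
For a shift $g$, the correlation $\langle x,gx\rangle$ is constant on $\mathbb T$. Hence
$$E_\gamma=\text{const}+\frac13\sum_\tau\mu_\tau\xi_\tau^3,\qquad\nabla\xi_\tau=\mu_\tau^{-1/2}e_\tau,\qquad V=\sum_\tau\mu_\tau^{1/2}\xi_\tau^2e_\tau.\tag{4.1}$$
Define $\eta_\tau$ by
$$\dot\xi_\tau=\xi_\tau^2+\eta_\tau.\tag{4.2}$$

**Why a false ticket wins.** If the $e_\tau$ were orthonormal, $\eta$ would vanish and the largest initial ticket would escape first. That ticket has size about $\max_\tau\lambda_\tau\cdot\sqrt{2\kappa\ell}$, where $\kappa=L^{-1}\sum_ks_k^2$. Family $0$ has weight $\gamma/2$ in the objective, but its doubled phase multiplies its speed by four. It therefore wins when $2\gamma>1$.

**Why EM stays there.** An antisymmetric signal has $T_3(x)=0$. By (2.2), reaching one roughly halves the initial loss without learning anything about the phases of $\theta$. The antisymmetric points of $\mathbb T$ form a finite set, so EM cannot drift along it toward the truth.

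This account is only a guide, since the $3L$ vectors $e_\tau$ lie in dimension $(L-1)/2$. The next section states what we prove.

## 5 Dynamics of the Lottery

Given a ticket $\tau$, let $\nu=(\sum_{\alpha\ne\tau}\xi_\alpha^4)^{1/4}$ measure all its competitors. Fix $\gamma\neq1/2$ and assume Assumption 2.1.

### 5.1 Emergence of a Single Winner

**Proposition 5.1.** With probability $1-o(1)$, there are a ticket $\tau$ of maximal rate and a time $t_1=o(1)$ such that
$$\xi_\tau(t_1)\ge\tfrac12L^{0.3},\qquad\nu(t_1)=o(\xi_\tau(t_1)),\qquad d(\phi(t_1),\phi(0))=o(\sqrt L).$$
Moreover, $\|\xi(t)\|_\infty\le CL^{0.3}$ for $t\le t_1$.

The proof is in Appendix B. The coupling $\eta_\tau$ has bounded average over the shifts of the starting point. Stability and concentration turn this into a bound for every ticket. A comparison of trajectories then shows that ties are rare.

### 5.2 Phase Alignment and Trapping

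Call a compact set a *trap* if it is defined by finitely many smooth inequalities, and $V$ points strictly inward for every active inequality.

**Proposition 5.2.** Fix a sufficiently small $\delta>0$. With probability $1-o(1)$, for the ticket $\tau$ above, there are a point $\phi^\star$ and a trap $\mathcal U$ such that:

1. $\vartheta_{\tau,k}(\phi^\star)=0$ for all $k$, and $\mathcal U$ lies within distance $C\delta\sqrt L$ of $\phi^\star$;
2. the flow is in the interior of $\mathcal U$ at a time $t_2\geq t_1$ with $t_2=o(1)$;
3. $\nu\le C\delta\sqrt L$ on $\mathcal U$, and along the flow during $[t_1,t_2]$.

The proof is in Appendix C.

*Proof of Theorem 3.2.* If $\gamma>1/2$, the winner is in family $0$. Then $\langle x^\star,gx^\star\rangle=-L$ for a reflection $g$, so $x^\star=x(\phi^\star)$ is antisymmetric. Every correlation with the orbit of $\theta$ is at most $CL^{0.8}$ in absolute value before $t_1$, and at most $\sqrt L\,\nu\le C\delta L$ afterwards. If $\gamma<1/2$, the winner is in family $+$ or $-$, and $x^\star$ lies in the orbit of $\theta$. In both cases take $\delta$ small. ∎

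## 6 Conclusion

In dihedral alignment, randomly initialized EM spends its effort cancelling its own third moment. This happens because self-correlations carry a doubled phase and win the initial race. Reducing their weight below one half reverses the outcome. Natural next cases are unbounded spectra, tomographic projections, and mixtures of several signals, where different components can cancel one another.

## A Auxiliary Results

### A.1 Gradient Computation

Write $\vartheta^j=\vartheta_{(j,0)}$. For $k\ne0$, put
$$h_{j,k}=\frac1{\sqrt L}\sum_a\xi_{(j,a)}^2e^{i\omega_ka}=\frac{\lambda_j^2}{\sqrt L}\sum_{l+l'=-k}s_ls_{l'}e^{i(\vartheta^j_l+\vartheta^j_{l'})}.\tag{A.1}$$
Parseval's identity gives
$$\sum_\alpha\langle e_\alpha,v\rangle^2\le C\|v\|^2,\qquad\Big\|\sum_\alpha c_\alpha e_\alpha\Big\|\le C\|c\|_2.\tag{A.2}$$
From (4.1),
$$V_k=-\sum_j\sqrt{2\mu_j}\,\operatorname{Im}(e^{i\vartheta^j_k}h_{j,k}),\qquad\nabla^2E_\gamma\,v=2\sum_\alpha\xi_\alpha\langle e_\alpha,v\rangle e_\alpha-Dv,\tag{A.3}$$
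where $D$ is diagonal and $|D_k|\le C\max_j|h_{j,k}|$.

The *observables* are the functions $\xi_\tau$ and $h_{j,k}$. To each observable $f$ we attach a drift $F^f$ and a vector $W^f\in\mathbb C^{3L}$:

- for $f=\xi_\tau$, set $F^f=\eta_\tau$ and $W^f_\alpha=\sqrt L(\langle e_\alpha,e_\tau\rangle-\mathbf 1_{\alpha=\tau})$;
- for $f=h_{j,k}$, set $F^f=\langle\nabla f,V\rangle$ and $W^f_\alpha=\sqrt L\langle e_\alpha,\nabla f\rangle$.

Shifts act on $\mathbb T$ by $\phi_k\mapsto\phi_k+\omega_kb$. They preserve the metric and the uniform law, and commute with the flow. They permute the tickets transitively within each family, and multiply $h_{j,k}$ by $e^{-in_j\omega_kb}$. A bar denotes the average of a function over the $L$ shifts of its argument.

**Lemma A.1.** For every observable $f$:

1. $|(\nabla f)_l|\le CL^{-1/2}$ and $\|\nabla^2f\|_{\rm op}\le CL^{-1/2}$. The maps $\xi$ and $W^f$ are $C$-Lipschitz into $\ell^2$.
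2. $\bar\xi=0$, $[\overline{W^f}]_4\le C$ and $|\overline{F^f}|\le C$.
3. $\|\nabla F^f\|\le C[\xi]_4([\xi]_4+[W^f]_4)$.

*Proof.* For part 1, differentiate the definition of $\xi_\tau$ and the last expression in (A.1). Each phase occurs in a bounded number of terms, and every term containing $\phi_l$ has a factor $s_l$. Up to additive constants, each family of entries of $\xi$ or $W^f$ is a sum of boundedly many unitary Fourier transforms of sequences of such terms. Parseval gives the Lipschitz bounds.

For part 2, we have $\sum_a\xi_{(j,a)}=0$ and $\sum_a\xi_{(j,a)}^2=\lambda_j^2\kappa L$. Hence $\bar\xi=0$ and $\bar\eta_\tau=-\lambda_\tau^2\kappa$. The drift of $h_{j,k}$ transforms by a nontrivial character, so its average is zero.

Next,
$$\langle e_\alpha,e_\tau\rangle=\frac1L\sum_ls_l\big[\cos(\vartheta_{\alpha,l}-\vartheta_{\tau,l})-\cos(\vartheta_{\alpha,l}+\vartheta_{\tau,l})\big].$$
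A term containing $q\phi_l$, with $1\le|q|\le4$, survives averaging only if $ql\equiv0$. This leaves $O(1)$ frequencies. The terms with $q=0$ contribute $\langle\theta,g\theta\rangle/\sqrt L$ to $W^f_\alpha$, with a different $g\ne\mathrm{id}$ for each $\alpha\neq\tau$. At $\alpha=\tau$ they cancel the indicator. Assumption 2.1 bounds these contributions in $[\cdot]_4$. For $f=h_{j,k}$, the $l$-th term of $W^f_\alpha$ survives only if $n_\alpha l\equiv\pm n_jk$, so its average is $O(L^{-1/2})$.

For part 3, use $\nabla\langle\nabla f,V\rangle=\nabla^2f\,V+\nabla^2E_\gamma\nabla f$. Both $\|V\|$ and $\|h\|_2$ are at most $C\sqrt L[\xi]_4^2$. Thus $\nabla^2f\,V$ and $D\nabla f$ have norm at most $C[\xi]_4^2$. When $f=\xi_\tau$, the indicator in $W^f$ accounts exactly for $\nabla(\xi_\tau^2)$, which is subtracted in (4.2). By (A.2), the remainder has norm at most $CL^{-1/2}\|\xi W^f\|_2\le C[\xi]_4[W^f]_4$. ∎

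### A.2 Cancellation by Symmetry

A uniform phase is a Lipschitz image of a Gaussian variable. So any $G$ that is $K$-Lipschitz in the unweighted phases, or in $d$, satisfies
$$\mathbb P(|G-\mathbb EG|>u)\le2e^{-cu^2/K^2}.\tag{A.4}$$
Applied to distance functions, this gives a radius $R_0=C\sqrt\ell$ such that any two sets of probability at least $L^{-103}$ contain points within distance $R_0$.

**Lemma A.2.** Let $\mathcal E\subset\mathbb T$ be measurable and shift-invariant. Each conclusion below holds on $\mathcal E$ outside a set of probability $L^{-100}$.

1. Suppose $F:\mathcal E\to\mathbb C$ changes by at most $\Omega$ between points at distance at most $R_0$. Then $|F-\bar F|\le2\Omega$.
2. Suppose $W:\mathcal E\to\mathbb C^{3L}$ satisfies $\|W(\phi)-W(\phi')\|_2\le Kd(\phi,\phi')+b$, with $K,b>0$. Then $W=W^\flat+W^\sharp$, where $[W^\flat]_4\le[\bar W]_4+CK$ and $\|W^\sharp\|_2\le Cb$.

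*Proof.* For part 1, assume $\mathbb P(\mathcal E)>L^{-100}$ and treat real and imaginary parts separately. Let $q_-$ and $q_+$ be the quantiles cutting off mass $L^{-103}$ at the two ends of the distribution on $\mathcal E$. The sets $\{F\le q_-\}$ and $\{F\ge q_+\}$ come within $R_0$, so $q_+-q_-\le\Omega$. Outside probability $2L^{-102}$, the whole shift orbit takes values in $[q_-,q_+]$. The claim follows.

For part 2, take a maximal $b/K$-separated subset of $\mathcal E$. On it, $W$ is $2K$-Lipschitz. Chordal distance in $\mathcal H$ is within a factor $\pi/2$ of $d$. Kirszbraun's theorem therefore gives a $CK$-Lipschitz extension $G$ to $\mathbb T$, and $\|W-G\|_2\le Cb$ on $\mathcal E$.

Applying (A.4) to each coordinate gives $\mathbb E[G-\mathbb EG]_4\le CK$. This norm is itself $CKL^{-1/4}$-Lipschitz. Outside probability $L^{-100}$, it is therefore at most $CK$ on the whole orbit, and then $[G-\bar G]_4\le CK$. Take $W^\flat=\bar W+G-\bar G$. ∎

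### A.3 Properties at Initialization

Put $m=\max_\tau\xi_\tau$, $\lambda_*=\max(1,2\gamma)$ and $m_*=\lambda_*\sqrt{2\kappa\ell}$. Note that $1\le\kappa\le\Lambda$. Fix $\epsilon_0\in(0,10^{-3}]$ with $\min(1,2\gamma)\le(1-10\epsilon_0)\lambda_*$.

For $i=1,2$, let $\mathcal G_i$ be the shift-invariant set on which:

- $m\ge(1-i\epsilon_0)m_*$;
- at most $L^{0.01}$ tickets have $\xi_\tau\ge(1-(5-i)\epsilon_0)m_*$;
- all $|\xi_\tau|$, $|h_{j,k}|$ and $|L^{-1/2}\sum_k\cos\vartheta_{\tau,k}|$ are at most $iC_0\sqrt\ell$.

Moving each phase by at most $L^{-1/2}$ changes these quantities by $O(1)$, so it sends $\mathcal G_1$ into $\mathcal G_2$. The *candidates* of a starting point are the tickets in
$$S=\{\tau:\xi_\tau(0)\ge(1-3\epsilon_0)m_*\}.$$

**Lemma A.3.** For a large constant $C_0$, with probability $1-o(1)$ the start lies in $\mathcal G_1$ and every candidate has rate $\lambda_*$.

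*Proof.* The third condition follows from (A.4), since all these quantities have mean zero. For a uniform angle $U$ we have $\mathbb Ee^{a\cos U}\le e^{a^2/4}$, so
$$\mathbb P(\xi_\tau\ge u)\le e^{-u^2/(2\kappa\lambda_\tau^2)}.$$
The expected count in the second condition is thus at most $3L^{8\epsilon_0}$. The same bound excludes candidates of smaller rate.

For the first condition, fix a family of rate $\lambda_*$. The vector $(\xi_{(j,a)}/\lambda_*)_a$ is a sum of independent centered vectors, each with entries $O(L^{-1/2})$ and covariance of rank at most two. Replace these one at a time by matching Gaussians inside the smooth maximum $\ell^{-1}\log\sum_ae^{\ell z_a}$, as in Chatterjee (2005). The total Taylor error is $O(\ell^2L^{-1/2})$, and the smoothing error is at most $1$.

The covariance at lag $a$ is $L^{-1}\sum_ks_k^2\cos\omega_ka$. By Parseval, its squares sum to at most $\Lambda^4$. We can therefore select $cL/\ell^2$ coordinates with pairwise covariances at most $1/\ell$. The Sudakov–Fernique inequality gives $\mathbb Em\ge(1-o(1))m_*$. Finally, apply (A.4) to $m$. ∎

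## B Proof of Proposition 5.1

Set
$$\rho=\ell^{-1/8},\qquad X=\ell^2,\qquad X_1=L^{0.3},\qquad\zeta(m)=1+m/X.$$
Let $t_X$ be the first time that $m=X$. There is a *tie* if the second largest ticket then exceeds $\rho X$. Let $t^\dagger=t_X$ if there is a tie. Otherwise let $t^\dagger$ be the first time that $m=X_1$.

A state is *tame* if, for every observable $f$,
$$\text{(T1)}\quad|F^f|\le2\rho m^2,\qquad\qquad\text{(T2)}\quad[\xi]_4,\ [W^f]_4\le2C_1\zeta(m)^{1/4}.$$
The constant $C_1$ is chosen in Lemma B.3. A state is *strictly tame* if these bounds hold without the factors $2$. Both properties are shift-invariant.

By Lemma A.1(1), at every point within distance $\ell^6$ of a tame state with $m\le\ell^3$,
$$|\langle e_\alpha,e_\tau\rangle-\mathbf 1_{\alpha=\tau}|\le L^{-1/5}\quad\text{for all }\alpha,\tau.\tag{B.1}$$

### B.1 Deterministic Estimates

**Lemma B.1 (Growth).** Suppose a trajectory starts in $\mathcal G_2$ and satisfies (T1) on $[0,t]$. Put $B=m\,[(m(0)/m)^{\epsilon_0/2}+\rho]$. On this interval:

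1. $|\dot m/m^2-1|\le2\rho$ almost everywhere. Hence $t\le C/\sqrt\ell$ and $\int_0^tB\le C+2\rho\log(m(t)/m(0))$.
2. All $|h_{j,k}|$ and $-\xi_\alpha$ are at most $C(\sqrt\ell+\rho m)\le CB$. For $\alpha\notin S$, also $\xi_\alpha\le CB$.
3. Each of the inequalities $\xi_\alpha\le5\rho m$ and $\xi_\alpha\le(1-5\rho)m$ persists once it holds.

*Proof.* Part 1 follows from (4.2) at a maximal ticket. The first claim of part 2 follows by integrating (T1).

Let $q=\xi_\alpha/m$. Whenever $q\in[0,1]$,
$$\dot q\le m(q^2-q+4\rho).$$
The right side is negative on $[5\rho,1-5\rho]$, which proves part 3. If $\alpha\notin S$, then $q\le1-\epsilon_0$ initially and hence always. Thus $\dot q\le m(-\epsilon_0q+4\rho)$ when $q\ge0$. Integration gives $q\le(m(0)/m)^{\epsilon_0/2}+4\rho/\epsilon_0$. ∎

**Lemma B.2 (Stability).** Consider two trajectories that start in $\mathcal G_2$ and are tame on $[0,t]$. Mark the second with primes, and let $\Delta$ be their distance.

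1. If $\Delta(0)\le R_0$ and $m(t),m'(t)\le\ell^3$, then
$$\Delta(t)\le C\mathcal K(t)\Delta(0),\qquad\mathcal K(t):=e^{\int_0^t(m+m')}\asymp\frac{m(t)m'(t)}\ell.$$
2. Suppose $t\le\min(t^\dagger,t'^\dagger)$ and $m(t),m'(t)\in[M,2M]$. Then, with $C$ independent of $C_1$,
$$\Delta(t)\le C\zeta(M)^{1/10}(\Delta(0)+L^{0.01})+CM.\tag{B.2}$$
If also $\Delta(0)\le R_0$, then
$$\Delta(t)\le CM\min(M,X)/\sqrt\ell.\tag{B.3}$$

*Proof.* **Step 1: Nearby trajectories.** The estimate for $\mathcal K$ follows from Lemma B.1(1), because $\rho\log\ell\to0$.

While $\Delta\le\ell^6$, join the two states by a shortest segment. On it, each observable is within $C\Delta^2L^{-1/2}=o(1)$ of the linear interpolation of its endpoint values. Since $|S\cup S'|\le2L^{0.01}$, (B.1) gives
$$\sum_{\alpha\in S\cup S'}\langle e_\alpha,v\rangle^2\le(1+\rho)\|v\|^2.$$
Use (A.2) and Lemma B.1(2) for the other tickets and for $D$. At fraction $a$ along the segment, (A.3) then gives
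$$\nabla^2E_\gamma\preceq\big(2(1-a)m+2am'+C(B+B')\big)I.$$
Integrating over $a$ yields $\dot\Delta\le(m+m'+C(B+B'))\Delta$. The integral of $B+B'$ is bounded, so part 1 follows. The resulting bound is $O(\ell^{11/2})$, which justifies the restriction $\Delta\le\ell^6$.

**Step 2: Arbitrary pairs.** For $u\le t$, the difference $1/m(u)-1/m(t)$ lies within a factor $1\pm2\rho$ of $t-u$. Thus $m(u)\asymp m'(u)$.

Suppose $|h|\le A$, and that $|\xi|,|\xi'|\le A$ outside a set $U$ of tickets. By (A.3) and Parseval,
$$\dot\Delta\le CA\Delta+C\|\xi^2-\xi'^2\|_2\le CA\Delta+C\sqrt{|U|}\,m^2.\tag{B.4}$$
Let $\bar t=\min(t,\max(t_X,t'_X))$. Up to $\bar t$, both maxima are at most $CX$. Taking $U=S\cup S'$ and $A=C(B+B')$ gives
$$\Delta(\bar t)\le C(\Delta(0)+L^{0.01}).$$

If $\bar t<t$, neither trajectory had a tie, and $m(\bar t)\asymp X$. By Lemma B.1(2) and (3), on $[\bar t,t]$ we may take $U$ to be the two leaders and $A=C\rho m$. Hence
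$$\Delta(t)\le C\zeta(M)^{C\rho}\Delta(\bar t)+CM.$$
This proves (B.2) using only (T1). When $\Delta(0)\le R_0$, part 1 gives $\Delta(\bar t)\le C\min(M,X)^2/\sqrt\ell$, and (B.3) follows. ∎

### B.2 The Trajectory Remains Tame

Use a time grid of mesh $L^{-20}$.

**Lemma B.3.** For a suitable constant $C_1$, outside probability $L^{-50}$, every trajectory from $\mathcal G_2$ is tame on $[0,t^\dagger]$. Moreover, at each grid time $t\le t^\dagger$ with $m(t)\ge X_1/2$, the competitors of the leader satisfy $\nu\le C\sqrt\rho\,m$.

*Proof.* All quantities in (T1) and (T2) are $L^{10}$-Lipschitz in time, by Lemma A.1. Strict tameness at a grid time therefore implies tameness until the next one.

Fix a grid time $t$ and a power of two $M$. Let $\mathcal E$ consist of the starts in $\mathcal G_2$ that are strictly tame at all earlier grid times, with $t\le t^\dagger$ and $m(t)\in[M,2M)$. This set is shift-invariant, and Lemma B.2 applies to any two of its points. At $t=0$ the conclusions of that lemma are immediate. Write $\zeta=\zeta(M)$.

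**Step 1: The fourth moments.** View $\xi(t)$ and $W^f(t)$ as functions of the start. By (B.2) and Lemma A.1, we can apply Lemma A.2(2) with
$$K=C\zeta^{1/10},\qquad b=C(\zeta^{1/10}L^{0.01}+M).$$
Their $[\cdot]_4$ norms are then at most $CK+CbL^{-1/4}\le C\zeta^{1/4}$, since $M\le L^{0.3}$. This constant does not depend on $C_1$. Choose $C_1$ larger, so that (T2) holds strictly.

**Step 2: The drifts.** Restrict to the invariant subset on which (T2) holds strictly at time $t$. Take two of its points within distance $R_0$. By (B.3), $L^{-1/4}\Delta(t)\le C\zeta^{1/4}$. So the norms in (T2) are $O(\zeta^{1/4})$ on the whole segment joining the two states at time $t$.

Lemma A.1(3) shows that the two values of $F^f$ differ by at most
$$C\zeta^{1/2}\Delta(t)\le CM^2/\sqrt\ell.$$
Lemmas A.2(1) and A.1(2) now give $|F^f|\le C+CM^2/\sqrt\ell\le\rho m^2$. Thus (T1) holds strictly.

**Step 3: The competitors.** Suppose $M\ge X_1/4$. Then $K\le CL^{0.03}$ and $b\le CM$ in Step 1. Every competitor satisfies $|\xi_\alpha|\le C\rho m$, by Lemma B.1 and the absence of a tie. The decomposition from Step 1 gives
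$$\xi_\alpha^4\le16|\xi_\alpha^\flat|^4+4\xi_\alpha^2|\xi_\alpha^\sharp|^2.$$
Summing yields $\nu^4\le CLK^4+C\rho^2m^2b^2\le C\rho^2m^4$.

By Lemma B.1, only times $t\le1$ occur. A union bound over the grid, $M$ and the observables completes the proof. ∎

### B.3 Ties Are Rare

Call a start *good* if it lies in $\mathcal G_2$ and its trajectory is tame on $[0,t_X]$.

**Lemma B.4.** The probability of a good start in $\mathcal G_1$ with a tie is $O(\ell^{-1/4})$.

*Proof.* For a ticket $\tau$, let $\Psi_r$ be the flow of the vector field $e_\tau$.

**Step 1: Improving the leader breaks the tie.** Suppose $\phi$ is good and $\tau$ is maximal at its time $t_X$. Suppose also that $\phi'=\Psi_r\phi$ is good, where $\ell^{-3/4}\le r\le\ell^{-1/2}$. We claim that $\phi'$ has leader $\tau$ and no tie.

Compare the trajectories until $t^\circ=\min(t_X,t_X')$, and put $z=\xi'-\xi$. By (B.1),
$$z_\tau(0)\ge cr,\qquad |z_\alpha(0)|\le CL^{-1/5}r\quad(\alpha\ne\tau).$$
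Also $\Delta(0)\le Cr$. Lemmas B.2(1) and A.1(3) give
$$\big|\dot z_\alpha-(\xi_\alpha+\xi'_\alpha)z_\alpha\big|\le C\mathcal Kr\quad\text{for all }\alpha.$$
Since $t^\circ\le C/\sqrt\ell$, integration yields
$$|z_\alpha|\le C\mathcal Kr/\sqrt\ell\qquad(\alpha\ne\tau).\tag{B.5}$$

Lemma B.1(3) implies $\xi_\tau\ge(1-5\rho)m$ throughout. As long as $z_\tau\ge\max_{\alpha\ne\tau}|z_\alpha|$, we have $m'\le m+z_\tau$, and so $m'-\xi'_\tau\le5\rho m$. Consequently
$$\dot z_\tau\ge(m+m'-10\rho m)z_\tau-C\mathcal Kr.$$
Since $\rho\int m=o(1)$, this gives $z_\tau\ge c\mathcal Kr$. In view of (B.5), the condition on $z_\tau$ persists until $t^\circ$.

At that time $m'\ge m/2$ and $\max(m,m')=X$, so $m'\ge X/2$. Therefore
$$X\ge z_\tau\ge c\,r\,mm'/\ell\ge c\ell^{1/4}m.$$
Hence $m\le C\ell^{-1/4}X$ and $m'=X$. For $\alpha\ne\tau$, (B.5) gives $\xi'_\alpha\le m+Cz_\tau/\sqrt\ell\le\rho X$. This proves the claim.

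**Step 2: Counting.** Let $\mathcal B_\tau$ be the good starts in $\mathcal G_1$ that have a tie and have $\tau$ maximal at $t_X$. Let $\mathcal L_\tau$ be the good starts with leader $\tau$ and no tie.

For $r\le\ell^{-1/2}$, the flow $\Psi_r$ keeps points of $\mathcal G_1$ inside $\mathcal G_2$. There its divergence, a constant multiple of $L^{-1/2}\sum_k\cos\vartheta_{\tau,k}$, is $O(\sqrt\ell)$. Thus $\mathbb P(\Psi_r\mathcal B_\tau)\ge c\,\mathbb P(\mathcal B_\tau)$.

By Step 1, the sets $\Psi_{i\ell^{-3/4}}\mathcal B_\tau$, for $1\le i\le\ell^{1/4}$, are disjoint, and their good points lie in $\mathcal L_\tau$. Lemma B.3 gives
$$c\ell^{1/4}\,\mathbb P(\mathcal B_\tau)\le\mathbb P(\mathcal L_\tau)+L^{-50}.$$
The sets $\mathcal L_\tau$ are disjoint, so summing over $\tau$ proves the lemma. ∎

*Proof of Proposition 5.1.* By Lemmas A.3, B.3 and B.4, with probability $1-o(1)$ the trajectory has no tie and is tame until $m=X_1$. At $t_X$ we have $B=o(X)$. The leader is therefore a candidate and has maximal rate. It remains the leader by Lemma B.1(3).

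Let $t_1$ be the last grid time before $m=X_1$. Lemmas B.1 and B.3 give the bounds on $t_1$, $\xi$ and $\nu$. Finally, (T2) and $\dot m\ge m^2/2$ give
$$d(\phi(t_1),\phi(0))\le\int_0^{t_1}\|V\|\le C\sqrt L\int_0^{t_1}\zeta(m)^{1/2}\,dt\le C\sqrt{L/\ell}.\qquad∎$$

## C Proof of Proposition 5.2

**Step 1: The flow of one ticket.** For each ticket $\tau$, let $\phi^\circ(u)$ solve
$$\frac{d\phi^\circ_k}{du}=-\sin\vartheta_{\tau,k}(\phi^\circ),\qquad\phi^\circ(0)=\phi(0).$$
The angles $\Theta_k(u)=\vartheta_{\tau,k}(\phi^\circ(u))\in(-\pi,\pi)$, for $1\le k\le(L-1)/2$, are independent. They share a symmetric law that depends only on $u$ and $n_\tau$. They tend to zero almost surely, so $\phi^\circ(u)$ has a limit $\phi^\star$ with $\vartheta_{\tau,k}(\phi^\star)=0$.

Choose $u_*=u_*(\delta)$ with $\mathbb E\Theta_1(u_*)^2\le\delta^4/8$ for both multiplicities. Let
$$\Gamma=\big\|(\langle e_\alpha,e_\tau\rangle)_{\alpha\ne\tau}\big\|_4.$$
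We claim that, with probability $1-o(1)$, simultaneously for all $\tau$ and $u\le u_*$,
$$\begin{gathered}\Gamma(\phi^\circ(u))=o(1),\qquad\|e_\tau(\phi^\circ(u))\|^2\ge c',\\ \nu(\phi^\star)=o(\sqrt L),\qquad d(\phi^\circ(u_*),\phi^\star)\le\tfrac12\delta^2\sqrt L.\end{gathered}\tag{C.1}$$
Primed constants may depend on $u_*$.

Each of $\langle e_\alpha,e_\tau\rangle$, $\xi_\alpha(\phi^\star)/\sqrt L$ and $L^{-1}\sum_ks_k\Theta_k^2$ is an average of independent bounded terms. By Hoeffding's inequality and a grid in $u$, all are within $L^{-0.4}$ of their means. These errors have $\ell^4$ norm $o(1)$ over $\alpha$. The second and fourth claims follow, and it remains to compute the means for $\alpha\ne\tau$.

Suppose $\tau$ is in family $0$ and $\alpha$ is not. The map $\phi_k\mapsto\phi_k+\pi$ commutes with the flow, fixes $\Theta_k$, and adds $\pi$ to $\vartheta_{\alpha,k}$. Both means therefore vanish.

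In every other case, $\vartheta_{\alpha,k}=q\Theta_k+\chi_k$, where $q\in\{1,2\}$ and $\chi_k$ is deterministic. By symmetry of $\Theta_k$, both means are bounded multiples of $L^{-1}\sum_ks_k\cos\chi_k$. This equals $\pm\langle\theta,g\theta\rangle/L$ for some $g\ne\mathrm{id}$, and each $g$ occurs at most twice. Assumption 2.1 bounds the $\ell^4$ norm of the means by $CL^{-1/4}$. This proves (C.1).

**Step 2: The true flow follows it.** Now let $\tau$ be the winner. Write $V=\mu_\tau^{1/2}\xi_\tau^2e_\tau+V^{\rm rest}$. By (A.2), $\|V^{\rm rest}\|\le C\nu^2$.

Starting at $t_1$, use the clock $du=\sqrt{2\mu_\tau/L}\,\xi_\tau^2\,dt$. Put $\beta=\nu/\xi_\tau$ and $J=d(\phi,\phi^\circ)/\sqrt L$. Proposition 5.1 gives $\beta(0),J(0)=o(1)$. From (4.1) and (A.2),
$$\frac{dJ}{du}\le2J+C\beta^2,\qquad\frac{d}{du}\frac{\xi_\tau}{\sqrt L}\ge c\|e_\tau\|^2-C\beta^2,\qquad\frac d{du}\frac\nu{\sqrt L}\le C\Gamma+C\beta^2.$$
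By Lemma A.1(1), $\Gamma$ and $\|e_\tau\|^2$ differ from their values at $\phi^\circ$ by at most $CJ$.

Fix a sufficiently small $\epsilon\le\delta$. While $\beta\le\epsilon$ and $u\le u_*$, we obtain
$$J\le C'(\epsilon^2+o(1)),\qquad\frac d{du}\frac{\xi_\tau}{\sqrt L}\ge c',\qquad\frac d{du}\frac\nu{\sqrt L}\le C'(\epsilon^2+o(1)).$$
It follows that
$$\beta\le\max\{\beta(0),\,C'(\epsilon^2+o(1))/c'\}\le\epsilon/2.$$
So these bounds hold up to $u_*$. In particular, $\nu\le C\delta\sqrt L$ throughout.

The clock reaches $u_*$ at a time $t_2\le t_1+Cu_*L^{-0.1}$. For small enough $\epsilon$, (C.1) gives
$$d(\phi(t_2),\phi^\star)\le\delta^2\sqrt L.$$

**Step 3: The trap.** Write $v_k=\phi_k-\phi_k^\star\in[-\pi,\pi]$. Let $h^{\rm rest}$ be the first sum in (A.1) with the ticket $\tau$ omitted. Define the symmetric set
$$I=\big\{k:\ |v_k(t_2)|\le\pi/8,\ \max_j|h^{\rm rest}_{j,k}(\phi^\star)|\le\delta\sqrt L\big\}.$$
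Parseval gives $\|h^{\rm rest}(\phi^\star)\|_2^2\le\nu(\phi^\star)^4=o(L^2)$. Hence
$$\sum_{k\notin I}s_k\le(C\delta^4+o(1))L\le\delta^2L.$$
Set
$$\mathcal U=\Big\{\phi:\ |v_k|\le\pi/4\text{ for }k\in I,\quad\sum_{k\in I}s_kv_k^2\le\delta^2L\Big\}.$$
Its interior contains $\phi(t_2)$, and it lies within distance $C\delta\sqrt L$ of $\phi^\star$.

On $\mathcal U$, Lemma A.1(1) gives $\xi_\tau\ge c\sqrt L$ and $\nu\le C\delta\sqrt L$. Cauchy–Schwarz in (A.1) shows that $h^{\rm rest}_{j,k}$ is $C$-Lipschitz. Thus $|V_k^{\rm rest}|\le C\delta\sqrt L$ for $k\in I$. Moreover,
$$\dot v_k=-\sqrt{2\mu_\tau/L}\,\xi_\tau^2\sin(n_\tau v_k)+V_k^{\rm rest}.$$

On a face $|v_k|=\pi/4$, this gives $\operatorname{sign}(v_k)\dot v_k\le(-c+C\delta)\sqrt L<0$. On the remaining face,
$$\sum_{k\in I}s_kv_k\dot v_k\le-c\delta^2L^{3/2}+\delta\sqrt L\,\|V^{\rm rest}\|\le(-c\delta^2+C\delta^3)L^{3/2}<0.$$
So $\mathcal U$ is a trap. ∎

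## D Proof of Theorem 3.1

We use the following result of Fan et al. (2023, §4.2). Fix a finite orthogonal group and a signal $\theta$, and let $\mathcal R=\mathbb E\mathcal R_N$. Uniformly on bounded sets, as $\sigma\to\infty$,
$$\nabla\mathcal R=\sum_{q=1}^3\sigma^{-2q}\nabla S_q+o(\sigma^{-6}),\qquad S_q=\frac{\|T_q(x)-T_q(\theta)\|^2}{2\,q!}+Q_q(x).$$
Here $Q_q$ lies in the algebra generated by invariant polynomials of degree at most $q-1$.

On $\mathcal H$ there are no linear invariants, and the quadratic invariants are spanned by the $|\hat x_k|^2$. Up to constants, therefore,
$$S_1=0,\qquad S_2=\tfrac14\sum_k(|\hat x_k|^2-s_k)^2.$$
Also $Q_3$ is constant on $\mathbb T$. By (2.2), the restriction of $S_3$ to $\mathbb T$ is $-\frac{\sqrt L}8E_1$ plus a constant.

Take $\gamma=1$, $\delta$ small and $L$ large. Fix a start $x^0$ whose phases satisfy Propositions 5.1 and 5.2. This has probability at least $1-\varepsilon$. From now on $L$, $\theta$ and $x^0$ are fixed, and asymptotic notation refers to $\epsilon=\sigma^{-2}\to0$.

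For fixed $\sigma$, the uniform law of large numbers applies to $\nabla\mathcal R_N$ on any ball, since its summands are continuous with an integrable envelope. Almost surely, for all large $N$, the sampling error on that ball is at most $\sigma^{-7}$. The EM update then reads
$$\hat x_k^+=\hat x_k\big(1-\epsilon(|\hat x_k|^2-s_k)\big)-\epsilon^2\widehat{(\nabla S_3)}_k+o(\epsilon^2).$$

**Step 1: Magnitudes.** Put $r_k=|\hat x_k|$. Then
$$r_k^+-\sqrt{s_k}=(r_k-\sqrt{s_k})\big(1-\epsilon r_k(r_k+\sqrt{s_k})\big)+O(\epsilon^2).$$
For small $\epsilon$, each magnitude stays in a fixed compact subinterval of $(0,\infty)$. After $O(\epsilon^{-1}\log(1/\epsilon))$ iterations, it is within $O(\epsilon)$ of $\sqrt{s_k}$ forever. Each iteration changes the phases by $O(\epsilon^2)$, so they move by $o(1)$ during this stage.

**Step 2: Phases.** From then on,
$$\phi_k^+=\phi_k-\epsilon^2\operatorname{Im}\frac{\widehat{(\nabla S_3)}_k}{\hat x_k}+o(\epsilon^2)=\phi_k+\frac{\epsilon^2\sqrt L}8\big(V_k(\phi)+o(1)\big).$$
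This is a consistent Euler scheme for (2.1). It tracks the flow on $[0,t_2]$ and enters the interior of $\mathcal U$.

The field $V$ points strictly inward on every face, and $\mathcal U$ is compact. For small $\epsilon$, a step taken near a face therefore moves inward across the level sets of that constraint, and a step taken farther away cannot reach the face. The phases remain in $\mathcal U$ forever.

Proposition 5.2 now gives both inequalities in $\mathcal F$, with $x^\star=x(\phi^\star)$. This holds for every start fixed above, for all large $\sigma$, and then almost surely for all large $N$. Fatou's lemma, applied in $N$ and then in $\sigma$, completes the proof. ∎
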